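# Sharp Limits on Learning a Random DFA from Suffix Queries and State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Chen recover the recurrent part of a random deterministic finite automaton (DFA) from a linear system whose matrix $P_A$ lists the distribution of the final state given each suffix of length $L$. They assume that $P_A$ has full rank and conjecture that $\|P_A^\dagger\|_\infty\le ns\log s$, for $n$ states and $s$ symbols. In this paper we determine how well the system can be inverted for fixed $s\ge2$. Let $L\sim c\log_s n$, and let $(1+\eta)\log_s n$ be the asymptotic diameter of a random DFA. For $c\ge1$, with high probability every left inverse of $P_A$ has $\infty$-norm at least $n^{\gamma-o(1)}$, where $\gamma=1+\frac12\max\{0,1+\eta-c\}$. For $c>1$ the matrix has full column rank and this exponent is attained. Thus the assumption and the conjecture cannot both hold at the length $\lceil\log_s n\rceil$ used in their experiments. For $c>1$ we also show that their least squares algorithm has tolerance threshold $n^{-3/2+o(1)}$ against a worst-case oracle. For $c\ge1+\eta$, linear programming raises the threshold to $n^{-1+o(1)}$, which is optimal for these queries.

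**Keywords:** Random DFA · Statistical queries · Lower bounds · Spectral learning · Trace method

## 1 Introduction

Spectral algorithms learn an automaton by inverting a matrix of observable statistics, and their cost depends on how much the inversion amplifies noise. Angluin and Chen [2] gave such an algorithm for a random DFA in the statistical query model [10], where a uniform string is labeled by the state it reaches. Their matrix $P_A$ has one row for each suffix of length $L=\Theta(\log_s n)$. They left open whether $P_A$ has full rank and whether its pseudoinverse is polynomially bounded. From experiments with $L=\lceil\log_s n\rceil$ they conjectured the bound $ns\log s$.

In this paper we find the exponent of the best left inverse of $P_A$, for every fixed alphabet and every $L\sim c\log_s n$ with $c>1$. The lower bound also covers $c=1$, where it exceeds $n^{1.38}$ for the binary alphabet and so rules out the conjectured guarantee. There are two thresholds. Full rank appears at length $(1+o(1))\log_s n$, as early as counting rows permits. A left inverse of nearly linear norm appears only when $L$ reaches the diameter, to first order.

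Addario-Berry, Balle and Perarnau [1] determined the diameter and the smallest stationary probability of a random DFA. They showed that both are governed by states at the top of long, narrow towers, and our lower bound uses the same states. The small entries of their columns yield only a nearly linear bound. The additional polynomial factor arises because the other columns can almost cancel such a column.

The closest upper bound comes from Cheng [5], who learns random binary DFAs in polynomial time from acceptance bits alone. Cheng shows that a weighted difference of the Gram matrices of $P_A$ at two consecutive lengths is nearly diagonal, when $s=2$ and the length is a sufficiently large multiple of $\log n$. Together with [1], this yields full rank and our pseudoinverse upper bound in that regime. Our left inverse also compares consecutive lengths. We control its error in a weighted operator norm, which gives a sharp result for every $c>1$ and every fixed $s$. Logarithmic windows have also been analyzed for hidden Markov models with generic parameters [9] or with sparse, well-conditioned transitions [11].

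The proofs use the trace method of Füredi and Komlós [7], the stepwise exposure of walks of Broder and Shamir [4], and the removal of tangles developed by Friedman [6] and Bordenave [3].

## 2 Preliminaries

A random DFA has a state set $Q$ of size $n$ and an alphabet $\Sigma$ of fixed size $s\ge2$. We generate it in two stages. Each state first receives $s$ outgoing edges with independent uniform heads. The edges of each state are then labeled by an independent uniform bijection with $\Sigma$.

Let $M_y(q,q')=1$ if the string $y$ leads from $q$ to $q'$, and $0$ otherwise. The walk matrix is $P=\mathbb E_\sigma M_\sigma$, where a subscript on $\mathbb E$ denotes a uniform average. All strings below have length at most $C\log n$, for an arbitrary fixed $C$. We write $X\lesssim Y$ if, for every fixed $\varepsilon>0$, with probability $1-o(1)$ we have $X\le n^\varepsilon Y$ simultaneously for all states and strings concerned. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. For a multigraph $\Gamma$, let $\chi(\Gamma)$ be the number of vertices minus the number of edges. Its components and trees are understood in the undirected sense.

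Let $\lambda$ be the positive root of $1-\lambda=e^{-s\lambda}$, and put
$$\eta=\frac{\log s}{s\lambda-\log s},\qquad J=\lfloor\log_s n\rfloor,\qquad K=\lceil\sqrt{\log n}\,\rceil .$$
Since $\lambda>0.79>2/e$, we have $0<\eta<1$. For $s=2$, $\eta\approx0.77$.

The *height* $h(q)$ is the least $j$ such that the number of states $x$ with $\operatorname{dist}(x,q)=j$ is zero or at least $\log^4n$. The graph $H_q$ consists of the states with $\operatorname{dist}(x,q)\le h(q)$ and all edges whose head $x$ has $\operatorname{dist}(x,q)<h(q)$. It depends only on the first stage, and it contains every walk of length $h(q)$ that ends at $q$. Call $q$ *regular* if $h(q)\le J$ and $H_q$ has fewer than $\log^7n$ vertices. Let $W$ be the diagonal matrix with entry $s^{h(q)/2}$ at regular states and $0$ elsewhere.

Part (a) of the next lemma is due to Grusho [8]. The other parts come from Lemma 4.1, Proposition 4.2 and Theorem 1.2 of [1], the first two with a union bound over states.

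**Lemma 1.** *Fix $\varepsilon>0$. With probability $1-o(1)$:*

(a) *There is a unique closed strongly connected component $\tilde Q$. Every state can reach it, and $|\tilde Q|>n/2$.*

(b) *Every state is regular and has height at most $(\eta+\varepsilon)\log_s n$.*

(c) *$\operatorname{dist}(x,q)\le h(q)+J$ for all $x\in Q$ and $q\in\tilde Q$.*

(d) *The stationary distribution $\phi$ satisfies $\min_{q\in\tilde Q}\phi(q)\le n^{-1-\eta+\varepsilon}$.*

Let $u$ be the uniform row vector, and set $u_y=uM_y$ and $p_y=\phi M_y$. Define $B_\sigma=M_\sigma-\mathbf 1u$, let $B_y$ be the product of these matrices along $y$, and set $b_y=uB_y$. Write $y^-$ for $y$ without its first symbol. Since $B_\sigma\mathbf 1=0$, for nonempty $y$ we have
$$B_{yz}=B_yM_z,\qquad B_y=M_y-\mathbf 1u_{y^-},\qquad b_y=u_y-u_{y^-}.\tag{1}$$
Using $M_y^\top M_y=n\operatorname{diag}(u_y)$ and $\mathbf 1^\top M_y=nu_y$, we obtain
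$$S_y:=n^{-2}B_y^\top B_y=\tfrac1n\left(\operatorname{diag}(u_y)-u_y^\top u_y+b_y^\top b_y\right).\tag{2}$$

The following estimates are proved in the appendix.

**Lemma 2.**

(a) *$u_y(q)\lesssim1/n$.*

(b) *Fix $d$ and $m$. The probability that given distinct states $q_1,\dots,q_d$ are regular and satisfy $\chi(\bigcup_iH_{q_i})\le d-m$ is at most $n^{-m}\log^{O(1)}n$.*

(c) *The set $\mathcal W(q)$ of strings of length $h(q)$ that lead some state to $q$ has size $\lesssim1$.*

(d) *$\sum_qs^{h(q)}\lesssim n$.*

## 3 Coupled Random Walks on a Random DFA

In this section we show that two centered walks reading a common suffix are nearly uncorrelated unless they coincide from the start. The weight $W$ makes the estimate useful even at the rarest states.

**Theorem 1.** *Let $0\le j\le J$, $1\le t,t'\le C\log n$ and $\theta:\Sigma^t\times\Sigma^{t'}\to[-1,1]$. Averaging over $x\in\Sigma^t$, $x'\in\Sigma^{t'}$ and $y\in\Sigma^{J+j}$, put*
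$$R=\mathbb E_{x,x',y}\,\theta(x,x')\left(b_{xy}^\top b_{x'y}-\mathbb 1\{x=x'\}S_{xy}\right).$$
*Then $\|WRW\|_2\lesssim n^{-2}s^{-j/2}$, simultaneously for any polynomially many choices of $(j,t,t',\theta)$ fixed in advance.*

We first reduce moments of this kind to a question about graphs. Consider a fixed number $r$ of *walkers*, each reading a string of prescribed length $O(\log n)$. Each position holds either a fixed symbol or a member of a family of independent uniform symbols, which may be shared between positions. Each step is declared *plain* or *centered*. A step from $q$ to $q'$ reading $\sigma$ has weight $M_\sigma(q,q')$ if plain and $M_\sigma(q,q')-1/n$ if centered. A *walk sum* is
$$Z=n^{-r}\,\mathbb E_{\text{symbols}}\sum_{\text{state sequences}}\psi\prod_{\text{steps}}\text{weight},$$
where $\psi\in[-1,1]$ depends only on the symbols and on the first and last states of the walkers.

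Expand the centered weights. Each step becomes either a *move*, of weight $M_\sigma(q,q')$, or a *jump*, of weight $-1/n$. A *window* consists of at most $K$ consecutive steps of one walker. It is *tangled* if it has more distinct triples $(q,\sigma,q')$ than distinct states. Let $Z^\circ$ be the result of discarding every term that has a tangled window consisting only of moves. This operation acts on each walker separately, so it respects products of walk sums.

An actual walk of length $K$ is tangled only if two newly revealed heads fall on visited states. The probability that any such walk exists is $O(ns^KK^4/n^2)=o(1)$. Hence, with probability $1-o(1)$, we have $Z=Z^\circ$ for all walk sums at once.

We will condition on the graphs $H_{q_1},\dots,H_{q_d}$ of $d\ge0$ regular states, called *roots*. Let $H$ be their union, and let $I$ be the set of states $x$ with $\operatorname{dist}(x,q_i)<h(q_i)$ for some $i$. Under this conditioning, the edges outside $H$ have independent heads, uniform on $Q\setminus I$. The labeling remains uniform.

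A centered step from $q$ to $q'$ reading $\sigma$ is *lonely* if all of the following hold:

- $q'\notin I$, and the edge of $q$ labeled $\sigma$ is not in $H$;
- no other step reads $\sigma$ at $q$;
- the step lies in no tangled window.

The *diagram* $\Gamma$ of a nonzero term consists of $H$, the visited states, the edges used by moves, and one additional edge for each jump. It records the walks, the jumps and the lonely steps. It forgets the symbols and the names of vertices and edges outside $H$. Let $\ell(\Gamma)$ be the number of lonely steps and $a(\Gamma)$ the number of traversed edges of $H$. Let $\pi(\Gamma)$ be the probability, over the symbols, that steps sharing an edge always read the same symbol.

**Lemma 3.** *Fix $r,d,m,D$, and suppose $\chi(H)\ge-m$. There is a set $\mathcal D$ of diagrams of nonzero terms such that, uniformly in $H$ and $Z$,*
$$|\mathbb E[Z^\circ\mid H]|\le n^{-D}+n^{o(1)}\max_{\Gamma\in\mathcal D}n^{\chi(\Gamma)-\chi(H)-r-\ell(\Gamma)}\,s^{-a(\Gamma)}\,\pi(\Gamma).$$
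*In each $\Gamma\in\mathcal D$, only $O(K)$ edges outside $H$ are traversed by a centered step and by no other step.*

*Proof.* Fix the labeling, the symbols and the state sequences. These determine the lonely steps. Whether a lonely step is a move or a jump does not affect discarding, and the head of its automaton edge is independent of all other factors. Its two alternatives therefore have total expectation
$$\frac1{n-|I|}-\frac1n=\frac\delta n,\qquad\text{where }\ \delta=\frac{|I|}{n-|I|}\le\frac{\log^{O(1)}n}{n}.$$
So we may keep only the terms whose lonely steps are all jumps, multiply each by $\delta^\ell$, and take absolute values.

There are $n^{O(1)}$ possible sets of jumps. For each one, the absolute weights describe a random process with uniform starts and uniform jump targets. Run the walkers in turn, revealing heads when needed. Call a start, a jump target or a newly revealed head a *hit* if it lies in $H$ or was already visited. Each of these $O(\log n)$ draws is a hit with conditional probability at most $\log^{O(1)}n/n$. For a large constant $C'$, the terms with more than $C'$ hits or more than $C'$ lonely steps thus contribute at most $n^{-D}$. Let $\mathcal D$ consist of the remaining diagrams. The number of hits is $r+\chi(H)-\chi(\Gamma)$, so these diagrams have $O(1)$ independent cycles.

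Suppose $\Gamma\in\mathcal D$ has $v$ vertices and $e$ edges outside $H$. The vertices can be named in at most $n^v$ ways, and each naming has expected absolute weight at most $n^{-r}(n-|I|)^{-e}$. The symbols must agree along edges, which has probability $\pi(\Gamma)$. Each traversed edge of $H$ must also carry the label being read. Every non-root vertex of $H$ has an outgoing edge in $H$, so
$$\sum_q\max\{0,\operatorname{outdeg}_H(q)-1\}\le d-\chi(H)=O(1).\tag{3}$$
The traversed edges of $H$ therefore have $a(\Gamma)-O(1)$ distinct tails, and their labels are correct with probability $O(s^{-a(\Gamma)})$. Since $v-e=\chi(\Gamma)-\chi(H)$, each diagram contributes at most the stated amount.

We next describe the diagrams. In the traversed subgraph, call a vertex *special* if it starts or ends a walk or has degree other than two. There are $O(1)$ independent cycles, so the special vertices divide this subgraph into $O(1)$ directed *chains*. An edge outside $H$ whose head is in $H$ is a hit. Along a chain, such entries into $H$ alternate with exits from $H$. Hence only $O(1)$ edges outside $H$ touch $H$, and we declare their endpoints special too. Each chain now either lies in $H$ or has all its edges and inner vertices outside $H$.

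Take a centered step that is alone on an edge outside $H$. With $O(1)$ exceptions, it is not lonely and does not touch $H$. Then either another step leaves its tail along a different edge, or it lies in a tangled window, which must contain a vertex of out-degree at least two. In both cases it is within $K$ steps of an end of its chain. This proves the last assertion of the lemma. In particular, there are $O(K)$ jumps.

It remains to show $|\mathcal D|=n^{o(1)}$. By (3), $H$ has $\log^{O(1)}n$ simple directed paths and cycles. The chain description therefore leaves $\log^{O(1)}n$ choices for the graph $\Gamma$. Cut the walks at their jumps, and then into $O(K)$ windows of moves. These windows are untangled, so each is a simple path, followed by repetitions of a simple cycle, followed by a simple path. With $O(1)$ chains, there are $\log^{O(1)}n$ choices for each window and each marked step. Thus $|\mathcal D|\le(\log n)^{O(K)}=n^{o(1)}$. ∎

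**Lemma 4.** *In a diagram, suppose that nonempty initial segments of two walks end at the same vertex $v$ and form a tree disjoint from $H$. Suppose that each begins with a centered step and is either a whole walk or at least $K$ steps long. Suppose also that no step outside the segments leaves a vertex of the tree other than $v$. Then the segments traverse the same sequence of edges, or one of them begins with a lonely step.*

*Proof.* Both segments are simple paths to $v$. If they differ, the start of one does not lie on the other. No other step leaves that start, and every window containing the first step is a simple path. This step is lonely. ∎

*Proof of Theorem 1.* The entry $R(q,q')$ is a walk sum for two walkers that read $xy$ and $x'y$ and end at $q$ and $q'$. Subtracting $S_{xy}$ removes exactly the terms in which they have the same start and the same string. For regular $q,q'$, identity (1) lets us declare their last $h(q)$ and $h(q')$ steps plain, and all other steps centered. Let $R^\circ$ be the resulting matrix after discarding tangles, and put $X=WR^\circ W$.

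Fix an even $k$. Expand $\operatorname{tr}(XX^\top)^{k/2}$ as a sum over regular roots $q_1,\dots,q_k$, not necessarily distinct, with $q_{k+1}=q_1$. Given $H$, the summand is $s^\kappa Z^\circ$, where $\kappa=\sum_ih(q_i)$ and $Z$ has $k$ pairs of walkers. Pair $i$ ends at $q_i$ and $q_{i+1}$ and has its own independent strings $x_i,x_i',y_i$. All plain steps lie in $H$. We claim that every diagram supplied by Lemma 3 satisfies
$$n^{\chi(\Gamma)-\ell}\,s^{\kappa-a}\,\pi(\Gamma)\le n^{1+o(1)}s^{-kj/2}.\tag{4}$$

*Bounding $\chi(\Gamma)$.* Call a position of $y_i$ *private* if its two steps traverse the same edge, this edge is outside $H$, and no other step traverses it. Suppose $\mu$ pairs have a private position in $(K,j]$. For each of them, delete the edge at one such position. Call these pairs *cut* and the resulting graph $\Gamma'$. The *past* of a cut pair is the connected union of its two walks before the deleted edge.

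Let $f$ be the number of tree components of $\Gamma'$ that contain a root. Every component without a root is a union of pasts and is disjoint from $H$. If it is a tree formed by a single past, it contains a lonely step by Lemma 4, because equal starts with equal strings were removed. So $\Gamma'$ has at most $f+\ell+\mu/2$ tree components. All other components have $\chi\le0$, and $\chi(\Gamma)=\chi(\Gamma')-\mu$. Hence
$$\chi(\Gamma)-\ell\le f-\mu/2.\tag{5}$$

*Counting free symbols.* Form a multigraph $\mathcal L$ whose nodes are the traversed edges of $\Gamma$. Each position of each $y_i$ contributes a *link*, possibly a loop, between the edges of its two steps. Write $\operatorname{rk}$ for the size of a spanning forest. The symbols agree along edges exactly when they are constant on each component of $\mathcal L$.

There are $\nu=k(J+j+t+t')$ independent symbols. If $e_0$ edges lie outside $H$, then $\pi(\Gamma)=s^{e_0+a-\operatorname{rk}\mathcal L-\nu}$. Define
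$$\omega(e)=\tfrac12\,\#\{\text{centered steps on }e\}-\mathbb 1\{e\notin H\},\qquad \omega_+(e)=\max\{\omega(e),0\}.$$
There are at most $2(\nu-\kappa)$ centered steps, so $\nu-\kappa-e_0\ge\sum_e\omega(e)$. By Lemma 3, $\omega$ is negative on only $O(K)$ edges, where it equals $-1/2$. Therefore
$$s^{\kappa-a}\pi(\Gamma)\le s^{-\operatorname{rk}\mathcal L-\sum_e\omega_+(e)+O(K)}.\tag{6}$$

*Early positions.* Let $\mathcal L_0$ consist of the links of uncut pairs at positions in $(K,j]$. Consider a component of $\mathcal L_0$ with $v$ nodes and $l\ge1$ links. Its nodes carry at least $2l$ centered steps. Its rank plus its total $\omega_+$ is thus at least $\max\{v-1,l-1\}$, which is at least $l/2$ unless $v=l=1$. In that last case the position is not private, so its edge is in $H$ or carries a third centered step, and $\omega\ge1/2$. Summing over components gives
$$\operatorname{rk}\mathcal L_0+\sum_e\omega_+(e)\ge(k-\mu)(j-K)/2.\tag{7}$$

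*Late positions.* In each of the $f$ trees, assign integer levels to the vertices so that the level increases by one along each edge and the highest root has level $0$. For each such tree and each level $0,-1,\dots,1-J$, group the traversed edges whose heads have that level into one class. Put all other nodes of $\mathcal L$ in a single class $*$. The walks of uncut pairs are intact in $\Gamma'$ and have at least $J$ steps after position $j$. Thus every link of $\mathcal L_0$ has both ends in $*$.

Now fix one of the last $J$ positions. No walk is cut there or later, so two walkers with the same root are in the same class at that position. The cyclic arrangement of the pairs shows that the $k$ links at that position connect all the classes they meet. Each of the $fJ$ level classes is met at one of these $J$ positions, by a walker ending at a highest root. After contracting the classes, the late links therefore have rank at least $fJ-J$. The contraction turns $\mathcal L_0$ into loops, so
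$$\operatorname{rk}\mathcal L\ge\operatorname{rk}\mathcal L_0+(f-1)J.\tag{8}$$

By (5)–(8), the base-$s$ logarithm of the left side of (4) is at most
$$J\Big(f-\frac\mu2\Big)-(f-1)J-\frac{(k-\mu)j}2+O(K)=J-\frac{kj}2-\frac{\mu(J-j)}2+O(K).$$
Since $j\le J$, this proves (4).

Finally we sum over roots. Deterministically $s^\kappa|Z^\circ|\le n^{O(1)}$. By Lemma 2(b), the outcomes with $\chi(H)<-m$ contribute at most $n^{-3k}$ when $m$ is a large enough constant. For $d$ distinct roots, the same lemma bounds the expectation of $n^{-\chi(H)}$ over the remaining regular outcomes by $n^{-d+o(1)}$, and there are $O(n^d)$ such tuples. Lemma 3 with $r=2k$ and large $D$ now gives
$$\mathbb E\operatorname{tr}(XX^\top)^{k/2}\le n^{1+o(1)}\left(n^{-2}s^{-j/2}\right)^k .$$
Hence $\|X\|_2>n^{\varepsilon-2}s^{-j/2}$ has probability at most $n^{1-\varepsilon k+o(1)}$. Take $k$ large and apply a union bound. ∎

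The lower bound needs a scalar estimate of the same kind.

**Lemma 5.** *Let $0\le t\le J$, let $x,w,v$ be strings with $w,v$ nonempty, and let $y=y'w$ with $y'$ uniform in $\Sigma^t$. Simultaneously for all $t,x,w,v$ and $q$,*
$$\left|\mathbb E_{y'}\,u_{xy}(q)\big(\langle b_y,b_v\rangle-\mathbb 1\{y=v\}\operatorname{tr}S_y\big)\right|\lesssim n^{-5/2}s^{-t/2}.$$

*Proof.* This is a walk sum $Z$ with three walkers. A plain walker reads $xy$ and ends at $q$. A pair of centered walkers read $y$ and $v$, end together, and differ in start or string. Apply Lemma 3 to an even power $Z^k$, with $H$ empty.

All plain walkers lie in one component. Let $f$ be the number of other components that are trees. Then $\chi(\Gamma)\le f+1$. By Lemma 4, a tree formed by a single pair contains a lonely step, so $f-\ell\le k/2$.

In each of the $f$ trees, choose one walker reading a copy of $y$, and condition on all unchosen copies of $y'$. Each chosen walk is a simple path, and all but $O(K)$ of its edges are shared with other walkers of the same tree. The symbols of those walkers are now fixed. Therefore $\pi(\Gamma)\le s^{-ft+O(K)}$. Since $s^t\le n$,
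$$\mathbb E(Z^\circ)^k\le n^{1-3k+o(1)}(ns^{-t})^{k/2}=n^{1+o(1)}\left(n^{-5/2}s^{-t/2}\right)^k .$$
There are polynomially many choices of the parameters, so Markov's inequality with large $k$ completes the proof. ∎

We can now pass from the uniform distribution to the stationary one.

**Lemma 6.** *Let $T=\lceil40\log_s n\rceil$. With probability $1-o(1)$, $\|uP^T-\phi\|_1\le n^{-10}$. Moreover $p_y(q)\lesssim1/n$. For $q\in\tilde Q$ and $J\le t\le C\log n$,*
$$\frac{s^{-h(q)}}n\lesssim\phi(q)\lesssim uP^t(q)\lesssim\frac{s^{-h(q)}}n.\tag{9}$$

*Proof.* Put $v=uP^T-\phi$. Then $Z=\|vP-v\|_2^2=\|\mathbb E_{x\in\Sigma^{T+1}}b_x\|_2^2$ is a walk sum for two centered walkers with independent strings. The modified sum $Z^\circ$ is again a squared norm, hence nonnegative. The diagrams in Lemma 3 are connected and have at most $T+O(K)$ edges, so $\pi\le s^{-T+O(K)}$ and $\mathbb EZ^\circ\le n^{-40+o(1)}$. Thus $\|vP-v\|_1\le n^{-18}$ with probability $1-o(1)$.

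By Lemma 1(c), the matrix $P'=((\mathrm{Id}+P)/2)^{2J}$ has a column with all entries at least $(2s)^{-2J}\ge n^{-4}$. It therefore contracts zero-sum vectors in $\ell_1$ by a factor $1-n^{-4}$. Hence $n^{-4}\|v\|_1\le\|v-vP'\|_1\le J\|v-vP\|_1$, which proves the first assertion. The bound on $p_y$ then follows from Lemma 2(a).

Lemma 1(c) also gives $(2J+1)\phi(q)=\sum_{i=0}^{2J}\phi P^i(q)\ge s^{-h(q)-J}$. Next, $\phi(q)=\phi P^t(q)\lesssim uP^t(q)$, because $\phi\lesssim u$ entrywise. Finally, $uP^t(q)=\mathbb E_{y\in\Sigma^t}u_y(q)$, and $u_y(q)=0$ unless $y$ has a suffix in $\mathcal W(q)$. Lemma 2(a) and (c) give the last inequality in (9). ∎

Telescoping with (1) yields the following expansion, with the error measured in $\ell_1$:
$$p_z=u_z+\sum_{t=1}^T\mathbb E_{x\in\Sigma^t}b_{xz}+O(n^{-10}),\qquad u_z=u+\sum_{v\text{ nonempty suffix of }z}b_v.\tag{10}$$

## 4 Limits of Reconstructing a Random DFA

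Let $P_A$ be the matrix with rows $p_y$, $y\in\Sigma^L$, and columns indexed by $\tilde Q$. The omitted columns are zero. If $L\sim c\log_s n$ with $c<1$, there are fewer rows than columns. For $c\ge1$ put
$$\gamma(c)=1+\tfrac12\max\{0,\,1+\eta-c\}.$$

**Theorem 2.** *Fix $s\ge2$ and $c\ge1$, and let $L=(c+o(1))\log_s n$.*

(a) *Every left inverse $\Lambda$ of $P_A$ satisfies $\|\Lambda\|_\infty\gtrsim n^{\gamma(c)}$. This remains true if the rows $p_y$ with $|y|<L$ are added.*

(b) *If $c>1$, then with probability $1-o(1)$ the matrix $P_A$ has full column rank. It has a left inverse with $\|\Lambda\|_\infty\lesssim n^{\gamma(c)}$, and $\|P_A^\dagger\|_\infty\lesssim n^{1+\eta/2}$.*

At full column rank the pseudoinverse is a left inverse. Part (a) therefore applies to the setting in which the bound $ns\log s$ was conjectured.

**Corollary 1.** *Fix $s\ge2$ and $\varepsilon>0$, and use all strings of length at most $\lceil\log_s n\rceil$ as rows. With probability $1-o(1)$, either $P_A$ fails to have full column rank or $\|P_A^\dagger\|_\infty\ge n^{1+\eta/2-\varepsilon}$.*

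### 4.1 The Lower Bound

For every left inverse $\Lambda$ and every vector $f$,
$$\|f\|_\infty\le\|\Lambda\|_\infty\|P_Af\|_\infty.\tag{11}$$
By stationarity $p_y=\mathbb E_\sigma p_{\sigma y}$, so adding shorter rows does not change $\|P_Af\|_\infty$. Taking $f$ to be a coordinate vector $e_q$ gives $\|\Lambda\|_\infty\gtrsim n$ by Lemma 6. This settles the case $c\ge1+\eta$.

Suppose $1\le c<1+\eta$, and choose $q\in\tilde Q$ of maximum height. By Lemma 1(b), Lemma 1(d) and (9), $h(q)=(\eta+o(1))\log_s n$. Hence
$$m:=s^{L-h(q)}=n^{c-\eta+o(1)},$$
which is polynomially smaller than $n$. The column of $q$ is supported on the $m|\mathcal W(q)|$ strings with a suffix in $\mathcal W(q)$. We cancel it using the vector
$$g=n\sum_{y\in\Sigma^L}p_y(q)\,b_y=nm\sum_{w\in\mathcal W(q)}\mathbb E_{y'}\,p_{y'w}(q)\,b_{y'w}.$$
The entrywise bounds give $|g(q)|\lesssim m/n$, so $g(q)=o(1)$.

Fix $z\in\Sigma^L$. In $\langle p_z,g\rangle$, replace $p_y(q)$ by $\mathbb E_{x\in\Sigma^T}u_{xy}(q)$ and expand $p_z$ by (10). These replacements cost $O(n^{-5})$. The term $u$ contributes nothing, because the entries of $b_y$ sum to zero. The vectors $b_v$ in (10) have total coefficient $O(\log n)$. The only one with $|v|=L$ is $b_z$, with coefficient one. Lemma 5 and Lemma 2(c) therefore give
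$$\left|\langle p_z,g\rangle-p_z(q)\,n\operatorname{tr}S_z\right|\lesssim nm\cdot n^{-5/2}m^{-1/2}=m^{1/2}n^{-3/2}.$$
By (2), $|n\operatorname{tr}S_z-1|\le\|u_z\|_2^2+\|b_z\|_2^2\lesssim1/n$.

Let $f$ be the restriction of $e_q-g$ to $\tilde Q$. Each $p_z$ is supported on $\tilde Q$, so $\|P_Af\|_\infty\lesssim m^{1/2}n^{-3/2}$, while $f(q)=1-o(1)$. By (11),
$$\|\Lambda\|_\infty\gtrsim n^{3/2}m^{-1/2}=n^{\gamma(c)+o(1)}.$$
This proves Theorem 2(a). ∎

### 4.2 The Matching Left Inverse

Let $c>1$ and $N=s^L$. Assume first that $L\le2J+1$, and put $j=L-1-J$, so that $s^j=n^{c-1+o(1)}$. In this subsection vectors and matrices are restricted to $\tilde Q$ after they are formed.

Write $\|X\|_W=\|WXW\|_2$. For a family of row vectors $(v_z)_{z\in\Sigma^L}$, define the seminorm $[v_z]=\|\mathbb E_zv_z^\top v_z\|_W^{1/2}$. The Cauchy–Schwarz inequality gives $\|\mathbb E_zv_z^\top v'_z\|_W\le[v_z][v'_z]$.

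We have $u_z^\top u_z\preceq\operatorname{diag}(u_z)$, and hence $0\preceq S_z\preceq\frac3n\operatorname{diag}(u_z+u_{z^-})$. By (9), $[u_z]\lesssim n^{-1/2}$. Likewise, the average of $S_z$ over strings of any logarithmic length exceeding $J$ has $W$-norm $\lesssim n^{-2}$.

For $0\le t\le T$, apply Theorem 1 with both prefixes of length $t+1$, and with $\theta$ the indicator that they end in the same symbol. It gives $[\mathbb E_{x\in\Sigma^t}b_{xz}]\lesssim1/n$. With (10), we obtain
$$[u_z]\lesssim n^{-1/2},\qquad[b_z]\lesssim1/n,\qquad[p_z-u_z]\lesssim1/n.\tag{12}$$

Put $\beta=1-1/s$ and $d_z=b_z-\mathbb E_\sigma b_{\sigma z^-}$. Let $Y$ be the matrix with rows
$$Y_z=d_z+\frac\beta n\,u_z,\qquad z\in\Sigma^L .$$
By (12) and convexity, $[Y_z]\lesssim1/n$. By (1) and (9), $\mathbb E_z|Y_z(q)|\lesssim s^{-h(q)}/n$.

We show that $Y^\top P_A$ is nearly diagonal. Rewrite (10) as
$$p_z=u_{z^-}+\sum_{t=0}^T\mathbb E_{x\in\Sigma^t}b_{xz}+O(n^{-10}).$$
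The first term contributes nothing to $\mathbb E_zd_z^\top p_z$, because $d_z$ averages to zero over the first symbol of $z$. The term with index $t$ contributes
$$\mathbb E_{\sigma\in\Sigma,\ x'\in\Sigma^{t+1},\ y\in\Sigma^{L-1}}\big(s\,\mathbb 1\{x'\text{ ends in }\sigma\}-1\big)\,b_{\sigma y}^\top b_{x'y}.$$
Theorem 1 applies after division by $s$. The two prefixes can be equal only when $t=0$, and the corresponding term is $\beta\,\mathbb E_zS_z$. Thus
$$\|\mathbb E_zd_z^\top p_z-\beta\,\mathbb E_zS_z\|_W\lesssim n^{-2}s^{-j/2}.$$
By (2), up to an error of this size,
$$\frac1NY^\top P_A=\frac\beta n\operatorname{diag}(uP^L)+\frac\beta n\,\mathbb E_z\big(b_z^\top b_z+u_z^\top(p_z-u_z)\big).$$
By (12), the last term has $W$-norm $\lesssim n^{-5/2}\le n^{-2}s^{-j/2}$. Using (9), we conclude that
$$\frac{n^2}N\,WY^\top P_AW=\Delta+F,$$
where $\Delta$ is diagonal, $\|\Delta^{-1}\|_2\lesssim1$ and $\|F\|_2\lesssim s^{-j/2}$. Since $c>1$, the matrix $\Delta+F$ is invertible, with inverse of norm $\lesssim1$. So
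$$\Lambda=\frac{n^2}N\,W(\Delta+F)^{-1}WY^\top$$
is a left inverse of $P_A$. From $\|WY^\top\|_2=\sqrt N\,[Y_z]$ we get
$$\sqrt N\,\|W^{-1}\Lambda\|_2\lesssim n.\tag{13}$$

To bound the row sums, write
$$\Lambda=\frac{n^2}N\,W\Delta^{-1}WY^\top-W\Delta^{-1}F\,(W^{-1}\Lambda).$$
Row $q$ of the first term has $\ell_1$ norm $\lesssim n^2s^{h(q)}\mathbb E_z|Y_z(q)|\lesssim n$. For the second term, bound the $\ell_1$ norm by $\sqrt N$ times the $\ell_2$ norm. By (13) this is $\lesssim s^{h(q)/2}s^{-j/2}n$. Lemma 1(b) now gives
$$\|\Lambda\|_\infty\lesssim n+n^{1+(1+\eta-c)/2}\lesssim n^{\gamma(c)}.$$

If $L>2J+1$, construct $\Lambda$ at length $2J+1$ and divide its column $z$ equally among the strings of length $L$ with suffix $z$. Since $p_z=\mathbb E_xp_{xz}$, the result is a left inverse. Both its $\infty$-norm and the left side of (13) are unchanged, and $\gamma(c)=\gamma(2)=1$.

Finally, $P_A^\dagger=\Lambda P_AP_A^\dagger$, and $P_AP_A^\dagger$ is an orthogonal projection. So (13) also holds for $P_A^\dagger$, and its row $q$ has $\ell_1$ norm $\lesssim ns^{h(q)/2}\lesssim n^{1+\eta/2}$. This proves Theorem 2(b). ∎

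### 4.3 The Noise Tolerance

A *suffix query* $(y,q)$ of tolerance $\tau$ may be answered by any number within $\tau$ of $p_y(q)$. These are the conditional statistical queries of [2]. As in that paper, the example strings are taken long enough that the mixing error is at most $\tau/2$, which affects only constants.

Each column $\zeta$ of $M_\sigma$, restricted to $\tilde Q$, solves a linear system with matrix $P_A$. For the column of state $q$, the right side is $(p_{y\sigma}(q))_{y\in\Sigma^L}$. The *least squares algorithm* of [2] queries the matrix and the right side, minimizes the Euclidean residual, and rounds at $1/2$.

**Theorem 3.** *Fix $s\ge2$, $c>1$ and $\varepsilon>0$, and let $L=(c+o(1))\log_s n$. With probability $1-o(1)$:*

(a) *If $\tau\le n^{-3/2-\varepsilon}$, the least squares algorithm recovers all transitions on $\tilde Q$ from any valid answers. If $\tau\ge n^{-3/2+\varepsilon}$, some valid answers make it fail, even when $\tilde Q$ is given.*

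(b) *If $\tau\le n^{-\gamma(c)-\varepsilon}$, a polynomial-time algorithm recovers these transitions from any valid answers to the same queries. For $c\ge1+\eta$ this tolerance is $n^{-1-\varepsilon}$.*

(c) *If $\tau\ge n^{-1+\varepsilon}$, zero is a valid answer to every suffix query with $|y|\le C\log n$.*

By (c), an algorithm restricted to such queries succeeds with probability $o(1)$ at tolerance $n^{-1+\varepsilon}$. Its output on zero answers is independent of the target, and any given table on more than $n/2$ states is correct with probability at most $n^{-n/2}$.

*Proof.* Part (c) follows from Lemma 6.

For the positive statements we first identify $\tilde Q$. Outside $\tilde Q$, all answers are at most $\tau$. For $q\in\tilde Q$ we have $\phi(q)\le|\mathcal W(q)|s^{-h(q)}\max_{y\in\Sigma^L}p_y(q)$, so this maximum is $\gtrsim1/n$ by (9). When $\tau\le n^{-1-\varepsilon}$, the states of $\tilde Q$ are therefore exactly those with some answer exceeding $\tau$.

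Let $\hat P_A$ and $\hat r$ be the estimated matrix and right side. Lemma 2(a) gives $\|\zeta\|_1\lesssim1$, so $\|\hat P_A\zeta-\hat r\|_\infty\lesssim\tau$. By Lemma 2(d) and (13), every vector $f$ satisfies
$$\|f\|_1\lesssim n^{1/2}\|W^{-1}f\|_2\lesssim n^{3/2}N^{-1/2}\|P_Af\|_2 .$$
Also $N^{-1/2}\|(\hat P_A-P_A)f\|_2\le\tau\|f\|_1$. If $\tau\le n^{-3/2-\varepsilon}$, it follows that $\|f\|_1\lesssim n^{3/2}N^{-1/2}\|\hat P_Af\|_2$. The least squares solution $\hat\zeta$ satisfies $\|\hat P_A(\hat\zeta-\zeta)\|_2\le\|\hat r-\hat P_A\zeta\|_2$. Hence $\|\hat\zeta-\zeta\|_1\lesssim n^{3/2}\tau$, and rounding is exact.

For the negative half of (a), fix a nonzero column $\zeta$ and choose $f\in\{-1,1\}^{\tilde Q}$ uniformly. Since $\|p_y\|_2^2\lesssim1/n$, Hoeffding's inequality gives $\|P_Af\|_\infty\lesssim n^{-1/2}$. Moreover $\langle f,\zeta\rangle\ne0$ with probability at least $1/2$, and $f$ rounds to $\zeta$ with probability $o(1)$. Fix an $f$ that satisfies the first two conditions and does not round to $\zeta$. The oracle returns
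$$\hat r=P_A\zeta,\qquad\hat P_A=P_A\Big(\mathrm{Id}-\frac{(f-\zeta)f^\top}{|\tilde Q|}\Big).$$
Every entry has error $\lesssim n^{-3/2}$, so these answers are valid. The second factor has determinant $\langle f,\zeta\rangle/|\tilde Q|\ne0$, and $\hat P_Af=\hat r$. The unique least squares solution is therefore $f$, and the algorithm fails.

For (b), use linear programming to find $\zeta'\ge0$ with
$$\|\zeta'\|_1\le n^{\varepsilon/2},\qquad\|\hat P_A\zeta'-\hat r\|_\infty\le2\tau n^{\varepsilon/2}.$$
The true column is feasible, and every feasible point has $\|P_A(\zeta'-\zeta)\|_\infty\le6\tau n^{\varepsilon/2}$. Theorem 2(b) and (11) give $\|\zeta'-\zeta\|_\infty=o(1)$, so rounding is exact. ∎

The tolerance proposed in [2] is $1/\|P_A^\dagger\|_\infty$ up to logarithmic factors. For $c>1$ this is at least $n^{-1-\eta/2-o(1)}$, which lies above the threshold in (a) because $\eta<1$. The $O(\tau^2)$ remainder in the error bound of [2] therefore cannot be neglected against a worst-case oracle. This does not conflict with the experiments there, which use random noise.

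## 5 Discussion

For a fixed alphabet and $c>1$, we have determined the exponent of the best left inverse of $P_A$ and the tolerance threshold of least squares. Three questions remain.

The first is whether $P_A$ has full rank at exactly $L=\lceil\log_s n\rceil$. Corollary 1 rules out the conjectured guarantee in either case. The second is the exponent of the Moore–Penrose inverse itself. It lies between $\gamma(c)$ and $1+\eta/2$, and these bounds meet only as $c$ decreases to $1$. In particular, we do not refute the bound $ns\log s$ for $c\ge1+\eta$. The third concerns general statistical queries, which can aggregate many states and are not covered by the lower bound in Theorem 3(c).

## Appendix: Proof of Lemma 2

(a) The moment $\mathbb E\,u_y(q)^k$ is the probability that $k$ independent uniform starts all reach $q$ on reading $y$. Run them in turn. Each walk needs its start or a newly revealed head to equal $q$ or a state of an earlier walk. For fixed $k$, this has conditional probability $O(\log^2n/n)$. Apply Markov's inequality with large $k$, and a union bound over $y$ and $q$.

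(b) Mark the roots as discovered and run the backward breadth-first searches. To process a vertex, test each unrevealed edge for having that vertex as its head. Stop if more than $d\log^7n$ vertices are discovered. Call a found edge *surplus* if its tail was already discovered. For regular roots, $\chi(\bigcup_iH_{q_i})$ equals $d$ minus the number of surplus edges. Only $\log^{O(1)}n$ tests involve a discovered tail, and each succeeds with conditional probability at most $2/n$. The bound follows.

(c) By (b) and Lemma 1(b), with probability $1-o(1)$ every $H_q$ is a tree directed toward $q$ plus at most one edge. A walk in $H_q$ ending at $q$ is determined by its start and the number of times it uses the extra edge. Hence $|\mathcal W(q)|\le(J+1)\log^7n$.

(d) Put $\rho=1-\lambda$, so that $s\rho=s^{-1/\eta}<1/s$. Choose $\alpha$ with $\max\{s\rho,s^{-2}\}<\alpha<1/s$. If $X$ is Poisson with mean $sx$, then
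$$\mathbb E\,X\rho^X=s\rho\cdot x\rho^x,\qquad x^2\,\mathbb E[X^{-2};X>0]\to s^{-2}\quad(x\to\infty).$$
Define $V(0)=0$ and $V(x)=x\rho^x+\xi x^{-2}$ for $x\ge1$. Then $\mathbb EV(X)\le\alpha V(x)$ for all $x\ge x_0$, where $x_0$ does not depend on $\xi>0$. Choosing $\xi\le(\alpha-s\rho)\min_{1\le x\le x_0}x\rho^x$ extends this inequality to all integers $x\ge1$.

Let $X_j$ count the states at distance $j$ to $q$, where $j\le J$. Condition on the search through layer $j$, with $h(q)>j$ and $X_j=x$. If the earlier layers contain $b$ states, each undiscovered state joins the next layer independently with probability $1-(1-x/(n-b))^s$. Here $x,b\le\log^{O(1)}n$, so $X_{j+1}$ is within total variation distance $\log^{O(1)}n/n$ of a Poisson variable with mean $sx$.

The function $V$ is bounded, and $V(x)\ge\xi\log^{-8}n$ for $1\le x<\log^4n$. For large $n$, induction therefore gives $\mathbb E[V(X_j);h(q)>j]\le s^{-j}V(1)$. Consequently $\Pr[h(q)>j]=O(s^{-j}\log^8n)$ and $\mathbb E[s^{h(q)};h(q)\le J]=O(\log^9n)$. Markov's inequality and Lemma 1(b) finish the proof. ∎
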